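# Filtering Misinformation Without Monitoring or Exclusion: Strong Implementation from One Aggregate Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a government that pays competing social media platforms to filter misinformation. The mechanism of Dave, Chremos, and Malikopoulos for this problem assumes concavity, enforceable filters, peer monitoring, and exclusion of non-participants. We remove these four assumptions. Our planner knows neither the valuations nor the trust functions and never observes a filter. She learns one noiseless bit: whether aggregate trust reaches a threshold. For two or more platforms with continuous, monotone valuations and trust functions, we give a mechanism that is individually rational, never runs a deficit, and has an equilibrium. If the government's budget covers its gain from some optimal filter profile, every pure, mixed, or correlated equilibrium maximizes social welfare and is budget balanced. For any positive budget, every pure equilibrium is Pareto efficient. The mechanism uses unbounded stakes and is called off if a platform declines. We also show that the bit is necessary and that the budget condition cannot be weakened by any constant factor.

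## I. Introduction

Misinformation on social media erodes the trust on which democratic institutions depend. Platforms can filter it, but filtering costs them engagement and sends users to their competitors. A government that pays for filtering therefore buys something that its suppliers would rather not deliver, and that is hard to verify from outside [2].

Dave, Chremos, and Malikopoulos [1] model this situation as a game between several platforms and a strategic government. Their main theorem states that every generalized Nash equilibrium of their mechanism maximizes social welfare. It assumes concave, differentiable valuations and trust functions, and that each platform implements the filter allocated to it. It also assumes that competitors monitor each other's trust levels (their Assumption 5) and that non-participants can be denied the benefits of filtering (their Assumption 6). They leave the relaxation of either of these last two assumptions to future work.

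In this paper, we keep only their ability to detect whether *aggregate* trust falls below a bound. One such test says nothing about which platform did the filtering. A collective fine can sustain the optimal filters, but it also sustains inefficient profiles with the same aggregate. Moreover, the planner does not know the optimal filters, or even which trust levels are attainable.

Two bodies of work are relevant. Implementation theory elicits unknown preferences [3]–[7] and unknown feasible sets [8], but takes the selected outcome to be enforceable. This includes recent implementation in correlated equilibrium [9]. Likewise, the transfers of [10] are conditioned on each player's compliance. The theory of teams allows hidden actions. Holmström [11] sustains efficiency with collective penalties. Closest to us, Ma [12], Arya and Glover [13], Sjöström [14], and Arya, Glover, and Hughes [15] remove unwanted equilibria through bets, forecasts, or options on output, and Park and Song [16] do so through the possibility of peer monitoring. Their designer knows the technology and the actions she wants. Dai and Toikka [17] allow a partly unknown technology and study worst-case guarantees. We know of no earlier exact strong implementation in which preferences and technology are unknown, actions are hidden, and only one aggregate bit is observed.

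We contribute the following, for continuous monotone primitives and a positive budget known to the planner.

1. Our mechanism is individually rational, has a perfect Bayesian equilibrium, and never runs a deficit. Its pure equilibria are Pareto efficient (Theorems 1, 3, and 4).
2. If the budget covers the government's gain at some optimum, every equilibrium is optimal, with no refinement (Theorem 2).
3. Under concavity, a variant is optimal in every Nash equilibrium whenever the government can afford the equilibrium bill of [1] (Theorem 5).
4. Some test and some budget condition are necessary (Theorem 6). The latter also applies to [1], where no such condition is stated.

We borrow collective fines from [11], bets on output from [12]–[15], prices set by other players from [3], [4], and a highest-number rule from [5]. The new step is Lemma 2. A platform can move its own hidden filter to either extreme and bet on the test. The absence of winning bets then determines both the unknown trust ranges and every individual filter.

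Section II gives the model, Section III the mechanism, and Section IV its properties. Section V discusses the results and Section VI concludes. Appendix A treats two platforms.

## II. Problem Formulation

The platforms are $\mathcal I=\{1,\dots,I\}$, the government is player $0$, and $\mathcal J=\mathcal I\cup\{0\}$. We take $I\ge3$ until Appendix A.

### A. The Platforms

Platform $i$ selects a filter $a_i\in[0,1]$. Its valuation $v_i(a)$ may depend on the whole profile $a\in[0,1]^I$, so any pattern of competition is allowed. It serves a fraction $n_i>0$ of the users, whose average trust is $h_i(a_i)\in[0,1]$. Here $\sum_i n_i=1$, and aggregate trust is

$$H(a)=\sum_{i\in\mathcal I}n_ih_i(a_i).$$

### B. The Government

The government has a valuation $v_0:[0,1]\to\mathbb R$ for aggregate trust and a budget $b_0>0$. Player $i\in\mathcal J$ pays a tax $\tau_i$, which is a subsidy if negative. Players maximize the expectations of

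$$u_i=v_i(a)-\tau_i\quad(i\in\mathcal I),\qquad u_0=v_0(H(a))-\tau_0 .$$

Subtracting constants, we normalize $v_i(\mathbf 0)=0$ and $v_0(H(\mathbf 0))=0$.

### C. Information Structure

A social planner knows $I$ and $b_0$, and nothing else about the instance. Filters are chosen simultaneously. Before taxes are settled, nobody observes another platform's filter, trust level, or revenue. As in [1], equilibrium is a complete-information concept among the players.

### D. Assumptions

**Assumption 1.** All functions are continuous. Each $v_i$, $i\in\mathcal I$, is nonincreasing in $a_i$ and nondecreasing in the other filters. Each $h_i$ is strictly increasing, and $v_0$ is nondecreasing.

These are the monotonicity properties of [1], without concavity or differentiability.

**Assumption 2.** After the filters are chosen, the planner may name one threshold $\theta$ and learn whether $H(a)\ge\theta$.

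This is the aggregate part of Assumption 5 in [1].

### E. Problem Statement

Write $S(a)=\sum_{i\in\mathcal I}v_i(a)$, $V(a)=v_0(H(a))\ge0$, and $W=S+V$.

**Problem 1.** Maximize $\sum_{i\in\mathcal J}u_i$ over $(a,\tau)$, subject to $0\le\tau_0\le b_0$ and $\sum_{i\in\mathcal J}\tau_i=0$.

In [1], the government values a bound $a_0\le H(a)$. Since $v_0$ is nondecreasing, taking $a_0=H(a)$ loses nothing. Taxes cancel, so we call $a^*$ *optimal* if it attains $W^*=\max W$.

Define

$$\beta=H(\mathbf 0),\qquad x_i(a_i)=n_i\big(h_i(a_i)-h_i(0)\big),\qquad c_i=x_i(1)>0 .$$

Thus $H(a)=\beta+\sum_ix_i(a_i)$. A *plan* $s\in[0,1]^I$ asks platform $i$ to deliver the fraction $s_i$ of its capacity $c_i$. Let $\alpha(s)$ be the filter profile with $x_i(\alpha_i(s))=s_ic_i$ for all $i$. By Assumption 1, $\alpha$ is a bijection of $[0,1]^I$.

## III. Mechanism Design Approach

All messages are sealed. The *majority value* of a message component is the value sent by more than half of the $I+1$ players, or zero if there is none.

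### A. Step One - The Proposal Step

Each platform either declines or sends:

- a *stake* $w_i>0$ and a plan $s^i$;
- a *mode*, which is **run**, **low**, or **high**;
- an *estimate* in $[0,1]^{I+1}$ of the vector $(\beta,c_1,\dots,c_I)$;
- a *fee* $f_i\in(0,b_0/I)$.

The government always participates, as in [1]. It sends a stake, an estimate, and either a plan or the null plan $\varnothing$. Its mode is run.

If some platform declines, the planner announces "stop." The government pays $f_i$ to each platform $i$ that did not decline, and there are no other taxes.

Otherwise, the *leader* $\ell$ is the player with the highest stake, with ties going to the lowest index. If its plan is $\varnothing$, the planner announces "stop" and there are no taxes. If not, she announces the leader's plan $s$ and tells each player privately whether it is the leader. She reveals nothing else. Let $(\tilde\beta,\tilde c)$ be the majority estimate.

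### B. Step Two - The Pricing Step

Each player sends a *quote*, a vector in $\mathbb R^I$ whose coordinates sum to at most zero. Let $t$ be the majority quote, and call $g=-\sum_it_i\ge0$ the *bill*.

The planner announces "stop," with no taxes, if the leader's mode is run and either

$$\ell=0\ \text{ and }\ g>b_0,\qquad\text{or}\qquad \ell\in\mathcal I\ \text{ and }\ t_\ell>w_\ell .$$

Otherwise she announces "go."

### C. Step Three - The Filtering Step

Every platform now chooses its filter freely, whether the announcement was "stop" or "go." After "go," the leader's mode determines the test and the taxes.

*1) Run.* The planner tests whether $H(a)\ge\tilde\beta+\sum_js_j\tilde c_j$. If the test passes, then $\tau_0=\min\{g,b_0\}$ and

$$\tau_i=t_i+\frac{\max\{g-b_0,0\}}{I-1}\,\mathbb 1\{i\ne\ell\},\qquad i\in\mathcal I. \tag{1}$$

If it fails, then $\tau_0=0$ and every platform pays $w_\ell$ to the planner.

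*2) Low or high.* Put $\theta_\ell=\tilde\beta+\sum_{j\in\mathcal I\setminus\{\ell\}}s_j\tilde c_j$. The leader *wins* in mode low if $H(a)<\theta_\ell$. It wins in mode high if $H(a)\ge\theta_\ell+\tilde c_\ell+1/w_\ell$. Then $\tau_0=0$ and

$$\tau_\ell=w_\ell-w_\ell^2\,\mathbb 1\{\text{win}\},\qquad \tau_i=-\frac{\tau_\ell}{I-1}\quad(i\in\mathcal I\setminus\{\ell\}). \tag{2}$$

### D. Equilibrium and the Induced Game

A strategy maps a player's private random seed and the announcements it has received, measurably, to its next decision. A strategy profile is an *equilibrium* if all utilities are integrable and no player has another strategy whose expected utility is defined and larger.

Constant seeds give pure Nash equilibria, independent seeds give mixed Nash equilibria, and arbitrary seeds give correlated equilibria. The word "equilibrium" covers all three and places no restriction on behavior off the equilibrium path.

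An equilibrium is *perfect Bayesian*, in the weak sense of [18], if play is optimal at every information set under beliefs that follow Bayes' rule on the equilibrium path.

## IV. Properties of the Mechanism

Assumptions 1 and 2 hold throughout. For Lemmas 1–3, fix an equilibrium. Let $A$ be its random filter profile, let $U_i=\mathbb E[u_i]$, and let $B$ bound $|v_i|$ for all $i\in\mathcal I$.

**Lemma 1 (Participation).** *Almost surely, no platform declines.*

*Proof.* Let $D$ be the event that some platform declines. Suppose that, with positive probability, $D$ occurs while platform $i$ participates. Replacing $f_i$ by $(f_i+b_0/I)/2$ changes no announcement and strictly increases $U_i$, a contradiction. So almost surely all platforms decline on $D$.

Now let platform 1 participate whenever it would have declined, keeping the same filter. Platform 2 still declines on that event, so the announcement and the filters are unchanged, and platform 1 gains a positive fee. Hence $\mathbb P(D)=0$. ∎

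Next, we describe the deviations used in the remaining proofs. For a plan $s$, let $T(s)$ be the majority quote that would result if *every* player were told $s$ and that it is not the leader. Let $A_j(s)$ be the filter that platform $j$ selects after being told $s$, that it is not the leader, and "go." These are functions of the seeds, whether or not $s$ occurs in equilibrium. Put $X_j(s)=x_j(A_j(s))$.

Let $M=\max_{j\in\mathcal J}w_j$. We consider only numbers $w>0$ with $\mathbb P(M=w)=0$, which excludes countably many values. A *takeover* by player $i$ with stake $w$ is the following deviation.

- Whenever $w_i<w$, it sends stake $w$ and a prescribed plan and mode. The rest of its message is unchanged.
- If it is then told that it leads, it sends the quote it would have sent as a non-leader. A platform then selects a prescribed filter after "go," and $0$ after "stop."
- In all other cases, it follows its equilibrium strategy.

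On $\{M>w\}$, the leader, all announcements, and the outcome are unchanged. On $\{M<w\}$, player $i$ leads. If its plan is $s$, the majority quote is $T(s)$, and each other platform $j$ selects $A_j(s)$ after "go." Neither of these, nor the majority estimate, depends on who took over or in which mode.

Let $\hat u_i$ be the deviator's utility on $\{M<w\}$. It will always be bounded below, so the equilibrium condition gives

$$\mathbb E[\hat u_i;\,M<w]\le\mathbb E[u_i;\,M<w]. \tag{3}$$

**Lemma 2 (Compliance).** *Almost surely, $(\tilde\beta,\tilde c)=(\beta,c)$. For every plan $s$, almost surely $A_j(s)=\alpha_j(s)$ for all $j\in\mathcal I$.*

*Proof.* Put $\delta=\beta-\tilde\beta$, $d_i=\tilde c_i-c_i$, and

$$\Delta_i(s)=\delta+\sum_{j\in\mathcal I\setminus\{i\}}\big(X_j(s)-s_j\tilde c_j\big).$$

Let platform $i$ take over with plan $s$, mode low, and filter $0$. On $\{M<w\}$, aggregate trust is $\beta+\sum_{j\ne i}X_j(s)$, so it wins exactly when $\Delta_i(s)<0$. By (2) and (3),

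$$w^2\,\mathbb P\big(\Delta_i(s)<0,\ M<w\big)\le B+w+\mathbb E|u_i| .$$

With mode high and filter $1$, aggregate trust is larger by $c_i$, and it wins exactly when $\Delta_i(s)\ge d_i+1/w$. The same bound holds for that event. Dividing by $w^2$ and letting $w\to\infty$ gives

$$0\le\Delta_i(s)\le d_i\quad\text{almost surely, for each } i\text{ and }s. \tag{4}$$

In particular, $d_i\ge0$.

Since $X_j(\mathbf 0)\ge0$, we have $\delta\le\Delta_i(\mathbf 0)$. Since $X_j(\mathbf 1)\le c_j$, we have $\Delta_i(\mathbf 1)\le\delta-\sum_{j\ne i}d_j$. With (4), these give

$$\sum_{j\ne i}d_j\le\delta\le d_i\quad\text{almost surely, for each } i. \tag{5}$$

Summing over $i$ yields $(I-1)\sum_jd_j\le\sum_jd_j$. As $I\ge3$, every $d_j$ vanishes, and then so does $\delta$.

Now fix $s$ and put $y_j=X_j(s)-s_jc_j$. By (4), $\sum_{j\ne i}y_j=0$ for every $i$. Thus each $y_i$ equals $\sum_jy_j$, which forces $y=0$. Since $x_j$ is injective, $A_j(s)=\alpha_j(s)$. ∎

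Compliance lets any player obtain any filter profile at the quoted price. For a profile $a$, let $G(a)$ be the bill of $T(\alpha^{-1}(a))$.

**Lemma 3.** *For every filter profile $a$,*

$$\sum_{i\in\mathcal I}U_i\ge S(a)+\mathbb E[G(a)],\qquad U_0\ge\mathbb E\big[(V(a)-G(a))\,\mathbb 1\{G(a)\le b_0\}\big]. \tag{6}$$

*Proof.* Put $s=\alpha^{-1}(a)$ and take $w\ge B$. Let platform $i$ take over with plan $s$, mode run, and filter $a_i$.

If $T_i(s)\le w$, the planner announces "go." By Lemma 2, the filters are $a$ and the test passes, so $\hat u_i=v_i(a)-T_i(s)$. If $T_i(s)>w$, she announces "stop," and Assumption 1 gives $\hat u_i\ge0>v_i(a)-T_i(s)$.

In both cases, $\hat u_i\ge v_i(a)-T_i(s)$ and $\hat u_i\ge-B-w$. Summing (3) over the platforms gives

$$\mathbb E\Big[\sum_{i\in\mathcal I}u_i;\,M<w\Big]\ge\mathbb E\big[S(a)+G(a);\,M<w\big].$$

Let $w\to\infty$, using dominated convergence on the left and monotone convergence for $G(a)\ge0$. This proves the first inequality.

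If the government takes over with plan $s$, it obtains $V(a)-G(a)$ when $G(a)\le b_0$. Otherwise the mechanism stops, and it obtains at least $0$. The second inequality follows from (3) in the same way. ∎

**Theorem 1 (Budget Balance).** *At every history, $0\le\tau_0\le b_0$ and $\sum_{i\in\mathcal J}\tau_i\ge0$. For every $b_0>0$, each pure equilibrium has $\sum_{i\in\mathcal J}\tau_i=0$ and is Pareto efficient among the outcomes feasible in Problem 1.*

*Proof.* The fees total less than $b_0$. The taxes in (1) and $\tau_0$ sum to zero, since "go" with $g>b_0$ occurs only when a platform leads. The taxes in (2) also sum to zero. After a failed run, the sum is $Iw_\ell>0$. This proves the first claim.

Fix a pure equilibrium. Let $(a',\tau')$ satisfy $0\le\tau'_0\le b_0$ and $\sum_i\tau_i'\ge0$, and suppose that its utilities satisfy $u_i'\ge U_i$ for all $i\in\mathcal J$. The bill $G(a')$ is deterministic. If $G(a')>b_0$, then (6) gives

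$$\sum_{i\in\mathcal I}U_i>S(a')+\tau_0'\ge\sum_{i\in\mathcal I}u_i',$$

a contradiction. So $G(a')\le b_0$, and (6) gives

$$\sum_{i\in\mathcal J}U_i\ge W(a')=\sum_{i\in\mathcal J}u_i'+\sum_{i\in\mathcal J}\tau_i' .$$

Hence $u'=U$ and $\sum_i\tau'_i=0$. This proves Pareto efficiency. Taking $(a',\tau')$ to be the equilibrium outcome proves budget balance. ∎

Our main result uses the benchmark

$$\Lambda=\max_a\big[S(a)+\min\{V(a),b_0\}\big],$$

which is the optimal *liquid welfare* in the sense of [19].

**Theorem 2 (Strong Implementation).** *For every $b_0>0$, every pure, mixed, or correlated equilibrium satisfies*

$$\mathbb E[W(A)]\ge\sum_{i\in\mathcal J}U_i\ge\Lambda .$$

*If $b_0\ge V(a^*)$ for some optimal $a^*$, then in every such equilibrium the filters and taxes almost surely solve Problem 1.*

*Proof.* For every $g\ge0$,

$$g+(V(a)-g)\,\mathbb 1\{g\le b_0\}\ge\min\{V(a),b_0\}.$$

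Adding the inequalities in (6) and maximizing over $a$ therefore gives $\sum_{i\in\mathcal J}U_i\ge\Lambda$. Also $\sum_iu_i=W(A)-\sum_i\tau_i\le W(A)$ by Theorem 1.

If $b_0\ge V(a^*)$, then $\Lambda=W^*$, and so

$$\mathbb E\big[W^*-W(A)\big]+\mathbb E\Big[\sum_{i\in\mathcal J}\tau_i\Big]\le0 .$$

Both integrands are nonnegative, so both vanish almost surely. ∎

To prove existence, we first show that a suitable schedule of bills can be turned into an equilibrium.

**Lemma 4.** *Let $\gamma:[0,1]^I\to[0,\infty)$ be continuous, and let $a^\circ$ satisfy:*

*(i) $a^\circ$ maximizes $S+\gamma$;*

*(ii) $\gamma(a^\circ)\le b_0$ and $V(a^\circ)-\gamma(a^\circ)\ge\max\{0,V(a)-\gamma(a)\}$ whenever $\gamma(a)\le b_0$.*

*Then there is a pure perfect Bayesian equilibrium with filters $a^\circ$.*

*Proof.* Put $P=(S+\gamma)/I$ and $t_i(a)=v_i(a)-P(a)$. The bill of $t(a)$ is $\gamma(a)$. By (i), $P(a^\circ)\ge P(\mathbf 0)\ge0$. Let $R>0$ bound $|P|$, $\gamma$, and $|v_i|$ for all $i\in\mathcal I$, and put $\bar w=3R$.

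*1) Strategies.* Everyone participates with stake $\bar w$, plan $\alpha^{-1}(a^\circ)$, mode run, and the true estimate. Platforms ask the fee $b_0/(2I)$. After any plan $s$, everyone quotes $t(\alpha(s))$.

After "stop," every platform selects $0$. After "go," a non-leading platform $i$ selects $\alpha_i(s)$. A leading platform selects the better of $0$ and $\alpha_i(s)$ under its belief, with ties going to $\alpha_i(s)$. No single player can change a majority value.

*2) Filters.* After "stop," taxes are fixed, so $0$ is a best reply. Consider "go," with the true estimate, the quote $t(\alpha(s))$, a leader's stake of at least $\bar w$, and every other platform selecting $\alpha_j(s)$.

In mode run, platform $i$ passes the test exactly when $a_i\ge\alpha_i(s)$, and $\alpha_i(s)$ is a best passing filter. It yields $P(\alpha(s))$ to a leader and at least $-2R$ to a non-leader. Failing yields at most $R-\bar w=-2R$. Thus $\alpha_i(s)$ is a best reply.

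In mode low or high, the leader $i$ can only produce $H(a)\in[\theta_i,\theta_i+c_i]$. It loses and obtains at most $-2R$.

*3) Deviations.* On the path, the government leads and obtains $V(a^\circ)-\gamma(a^\circ)$, and each platform obtains $P(a^\circ)$.

A platform that declines obtains at most $0$, because the others then select $0$. A platform that participates without leading faces the same plan and cannot gain, by part 2. To lead, it must stake more than $\bar w$. With plan $s$, it then obtains at most $\max\{P(\alpha(s)),0\}\le P(a^\circ)$.

If the government lowers its stake, platform 1 leads and the outcome is unchanged, since $t_1\le2R<\bar w$. If it leads with another plan, it obtains either $0$ or $V(a)-\gamma(a)$ for some $a$ with $\gamma(a)\le b_0$. By (ii), it does not gain.

*4) Beliefs.* A player believes that the others follow their strategies unless the announcements contradict this. In that case it amends its belief as follows.

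- A non-leader believes that some other platform won with the announced plan, mode run, and a stake above $\bar w$.
- A leader believes that the others lowered their stakes. After an unexpected "go," it believes that they all quoted zero.
- After an unexpected "stop," any belief will do.

Under these beliefs, a player's own quote has no effect, and part 2 shows that non-leaders filter optimally. A leading platform's tax is constant on $[0,\alpha_i(s))$ and on $[\alpha_i(s),1]$, whatever its stake. So one of $0$ and $\alpha_i(s)$ is optimal for it. ∎

**Theorem 3 (Equilibrium Existence).** *For every $b_0>0$, the induced game has a pure perfect Bayesian equilibrium.*

*Proof.* Among the profiles attaining $\Lambda$, let $a^\circ$ maximize $V$. Put $\gamma=\Lambda-S$. Then $S+\gamma$ is constant, which gives (i). Moreover, $\gamma\ge\min\{V,b_0\}\ge0$, with equality in the first inequality exactly at the profiles attaining $\Lambda$. Thus $\gamma(a^\circ)\le b_0$ and $V(a^\circ)-\gamma(a^\circ)\ge0$.

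Suppose $\gamma(a)\le b_0$. If $V(a)\le b_0$, then $V(a)-\gamma(a)\le0$. Otherwise $\gamma(a)=b_0$ and $a$ attains $\Lambda$. Then $V(a^\circ)\ge V(a)>b_0$ and $\gamma(a^\circ)=b_0$. In both cases (ii) holds, and Lemma 4 applies. ∎

**Theorem 4 (Individual Rationality).** *In every equilibrium, $U_i\ge0$ for all $i\in\mathcal J$. All platforms participate, although a platform that declines is neither taxed nor excluded from any benefit.*

*Proof.* Participation is Lemma 1. A platform that declines and selects $0$ obtains at least $v_i(\mathbf 0)=0$, so $U_i\ge0$. A takeover by the government with plan $\varnothing$ has $\hat u_0\ge0$, so (3) gives $U_0\ge0$ as $w\to\infty$. ∎

### A. Extension to Linear Prices

Under concavity, a linear price can make the optimum affordable with a budget below $V(a^*)$. Put $Z=H-\beta$. We call $\pi^*\ge0$ a *supporting price* for $a^*$ if $a^*$ maximizes both $S+\pi^*Z$ and $V-\pi^*Z$. Such an $a^*$ is optimal.

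Supporting prices exist when all $v_i$ and $h_i$ are concave. Indeed, maximizing $v_0(a_0)+S(a)$ over $[0,1]^{I+1}$ subject to $a_0\le H(a)$ is then a convex program with a strictly feasible interior point. By Slater's theorem [20], there is $\nu\ge0$ such that every solution maximizes

$$v_0(a_0)-\nu a_0+S(a)+\nu H(a).$$

Applying this to $(H(a^*),a^*)$ shows that $\nu$ is a supporting price. In the equilibrium constructed in [1], the government pays $\nu H(a^*)\ge\nu Z(a^*)$.

We modify the mechanism in three ways.

- In Step One, each player also sends a price in $[0,\infty)$. Let $\tilde\pi$ be the majority price. A takeover leaves the deviator's price unchanged.
- In Step Two, the planner adds a common constant to the coordinates of the majority quote, so that its bill becomes $\tilde\pi\sum_js_j\tilde c_j$.
- In mode low or high, the leader also wins if the other players' prices are not all equal.

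**Theorem 5.** *Suppose that $a^*$ has a supporting price $\pi^*$ with $b_0\ge\pi^*Z(a^*)$. Then the modified mechanism has a pure perfect Bayesian equilibrium. Each of its pure or mixed Nash equilibria is individually rational and almost surely solves Problem 1.*

*Proof.* For existence, use the proof of Lemma 4 with $\gamma=\pi^*Z$ and $a^\circ=a^*$, with everyone sending the price $\pi^*$. The planner's adjustment is then zero, and no single deviator can win through a disagreement about prices.

Now fix a Nash equilibrium. The proofs of Lemmas 1–3, Theorem 4, and the first claim of Theorem 1 still apply, with $T(s)$ denoting the adjusted quote.

The argument for (4) also shows that, for each platform $i$, the prices of all players other than $i$ agree almost surely. Hence all prices agree almost surely. Being independent, they equal a constant $\pi$. Thus $G(a)=\pi Z(a)$.

If $\pi Z(a^*)\le b_0$, then (6) gives $\sum_{i\in\mathcal J}U_i\ge W^*$, and we conclude as in Theorem 2.

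Suppose instead that $\pi Z(a^*)>b_0$, so that $\pi>\pi^*$. In equilibrium, the government pays only after a passed run. Therefore, almost surely,

$$\sum_{i\in\mathcal I}u_i\le S(A)+\tau_0\le S(a^*)+\pi^*\big(Z(a^*)-Z(A)\big)+\min\{b_0,\pi Z(A)\}.$$

The right side is strictly less than $S(a^*)+\pi Z(a^*)$. When $Z(A)\ge Z(a^*)$, this follows from $b_0<\pi Z(a^*)$. When $Z(A)<Z(a^*)$, it follows from $\pi^*<\pi$. Taking expectations contradicts (6). ∎

### B. Limits of Implementation

In parts (i) and (iii) below, we consider any mechanism in which messages are exchanged, filters are then chosen unobserved, and expected taxes are finite. Part (iii) is Holmström's argument [11] adapted to this model.

**Theorem 6.** *Fix $I\ge2$ and $b_0>0$. Each statement holds for some instance with linear valuations and trust functions.*

*(i) Although $b_0\ge V(a^*)$, no mechanism whose taxes do not depend on the filters has an optimal equilibrium.*

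*(ii) Given $\lambda\in(0,1)$, we have $b_0\ge\lambda V(a^*)$ and $b_0\ge\lambda\pi^*Z(a^*)$ for every supporting price, yet no solution of Problem 1 is individually rational.*

*(iii) Although $b_0\ge V(a^*)$, no mechanism whose taxes depend on the filters only through $H(a)$, and satisfy $0\le\tau_0\le b_0$ and $\sum_i\tau_i=0$ at every history, has an optimal equilibrium.*

*Proof.* For $p,q,r>0$, take $n_i=1/I$, $h_i(a_i)=a_i$, $v_0(x)=rx$, and

$$v_i(a)=\frac p{I-1}\sum_{j\ne i}a_j-qa_i .$$

Then $W=(r+I(p-q))H$. In each case below, the unique optimum is $a^*=\mathbf 1$, and $V(a^*)=r$.

(i) Take $r=b_0$ and $p>q>b_0/I$. Each platform strictly gains by keeping its messages and replacing the filter $1$ by $0$.

(ii) Take $r=b_0/\lambda$ and $b_0<I(q-p)<r$. Every supporting price is at most $r$, and $Z(a^*)=1$, so the stated inequalities hold. At $a^*$, the platforms' utilities sum to at most $b_0-I(q-p)<0$.

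(iii) Use the instance of (i), and suppose that an equilibrium has filters $\mathbf 1$. A platform that keeps its messages and selects $0$ gains $q$ in valuation and produces $H=1-1/I$. The resulting expected taxes are the same whichever platform deviates. By balance, the platforms' expected tax increases sum to at most $b_0<Iq$. Some platform therefore gains. ∎

**Remark 1.** For $I\ge3$, the instance in (ii) meets Assumptions 1–4 of [1] after constants are added to the valuations. Hence Theorems 1–4 of [1] cannot all hold without a budget condition. Theorem 5 covers every concave instance in which the government can pay the bill $\nu H(a^*)$ used there.

## V. Discussion

### A. Interpretation of the Results

A platform that selects an extreme filter fixes its own contribution, so the aggregate test becomes a test of its competitors' total. It cannot manufacture a win, because it cannot filter less than $0$ or more than $1$. Non-leaders cannot tell a bet from a real plan, so their behavior must survive all bets at once. This forces compliance even with plans that are never proposed, which is why no refinement is needed.

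Nor do non-leaders learn who proposed a plan. All players therefore face the same quotes, and their attainable utilities add up as in (6). As in [7], the prices may be nonlinear in the outcome, so concavity is unnecessary.

Exclusion is replaced by the familiar rule that the program stops if anyone declines. This requires commitment. It avoids the impossibility results of [21], which concern mechanisms that continue among the remaining participants.

These gains have costs. The mechanism has two message rounds, and each platform sends $3I+3$ real numbers, whereas the messages in [1] concern only its competitors. Our equilibrium quotes depend on all valuations. Stakes and off-equilibrium fines are unbounded, and fees range over an open interval, so the criticism of integer games in [22] applies. Finally, a failed run leaves the planner with a surplus, although Theorem 6(iii) shows that some imbalance is unavoidable.

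### B. An Example

Take three equally large platforms with $h_i(a_i)=a_i$. Let $v_0(x)=3x$, $b_0=3/2$, and

$$v_i(a)=\tfrac12\sum_{j\ne i}a_j-a_i-a_i^2 .$$

Then $W=\sum_i(a_i-a_i^2)$. The optimum is $(\frac12,\frac12,\frac12)$, with welfare $3/4$.

Suppose a planner knew this and fined every platform $2$ whenever $H<1/2$. The profile $(1,\frac12,0)$ would still be an equilibrium, with welfare $1/4$, and her test could not distinguish it from the optimum.

In our mechanism, this response to the plan $(\frac12,\frac12,\frac12)$ cannot persist. Under true estimates, platform 1 could take over in mode low and select $0$. Trust would be $1/6$, below $\theta_1=1/3$, and it would win. In the equilibrium of Theorem 3, every platform selects $1/2$, receives a subsidy of $1/2$, and obtains utility $1/4$.

## VI. Conclusions and Future Work

With a sufficient budget and a planner who can commit, one noiseless test of aggregate trust strongly implements optimal filtering. No concavity, peer monitoring, observation of filters, or exclusion is needed.

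We have not treated noisy measurements of trust or bounded liability for the platforms. It also remains open whether players who know only their own functions can learn an equilibrium of such a mechanism.

## Appendix A

We extend Theorems 1–5 to $I=2$. The condition $I\ge3$ was used only to deduce $d=0$ from (5). We recover this conclusion with a fourth mode, **audit**, which uses secret random instructions in the spirit of [23].

Suppose that platform $i$ leads in this mode, and let $j$ be the other platform. The planner tosses a fair coin $\sigma\in\{0,1\}$ and announces the plan $(\sigma,\sigma)$ to the two non-leaders only. The leader learns only that it leads. The planner ignores the quotes and announces "go."

She then draws an independent threshold $\Theta$, uniform on $[0,1]$, and uses her one test to compute

$$Y=2(2\sigma-1)\,\mathbb 1\{H(a)\ge\Theta\}.$$

The leader pays $w_i-w_i^2(\tilde c_j-Y)$ to platform $j$, and $\tau_0=0$.

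The leader's filter cannot depend on $\sigma$. Conditional on the seeds, the mean of $Y$ is therefore $X_j(\mathbf 1)-X_j(\mathbf 0)\le c_j$. Applying (3) to a takeover in mode audit gives

$$w^2\,\mathbb E[d_j;\,M<w]\le B+w+\mathbb E|u_i| .$$

Since $d_j\ge0$ by (4), letting $w\to\infty$ shows that $d_j=0$ almost surely. This holds for both platforms, and (5) then gives $\delta=0$. The rest of the proof of Lemma 2 is unchanged.

In the equilibrium of Lemma 4, the mean of $Y$ is $c_j=\tilde c_j$. An audit thus costs the leader its stake in expectation, whatever its filter, exactly as a lost bet does. Audit taxes are balanced and have $\tau_0=0$. The remaining proofs therefore apply as written, with utilities averaged over the planner's lottery.
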